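# Optimization of Multiscale Graph Neural Networks: Global Convergence at Minimal Width from Almost Every Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear graph neural networks (GNNs) with skip connections are known to train at a linear rate while certain products of their weights stay well conditioned. This hypothesis concerns the whole trajectory, and it forces every layer to be as wide as the input. We remove it for generic data. First, when the stacked graph features have full row rank, we prove that gradient flow and small-step gradient descent converge linearly to a global minimum, at any depth, for almost all labels and initializations. The required width is the least that can represent the optimum, and is at most the depth times the output dimension. With few labeled nodes and generic features, the same holds for one output, and for bounded trajectories with several outputs. Second, we show that skip connections make every saddle point strict. As a result, the expected excess loss decays exponentially with skip connections, and at best polynomially without them.

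## 1. Introduction

Multiscale GNNs, or Jumping Knowledge networks, connect every hidden layer to the output (Xu et al., 2018). Their linearized version has a non-convex loss, and its expressive power grows with depth. Xu, Zhang, Jegelka and Kawaguchi (2021) proved that its gradient flow satisfies

$$L(\theta_T)-L^\star\le (L(\theta_0)-L^\star)\,e^{-4\lambda_T\sigma_{\min}^2(G)T}. \tag{1}$$

Here $G$ stacks the propagated features of the labeled nodes, and $L^\star$ is the least-squares optimum over these features. The number $\lambda_T$ is the least eigenvalue of $(B_l\cdots B_1)^\top B_l\cdots B_1$ over all layers $l$ and all times up to $T$, where the $B_l$ are the hidden weights.

The bound (1) does not by itself establish convergence. The factor $\lambda_T$ is known only after training, and it vanishes if any layer is narrower than the input. Xu et al. check its positivity numerically. They also derive it from a *singular margin* condition, but no initialization meets that condition (Section 3.3). This leads us to ask:

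> *Does a randomly initialized multiscale GNN reach a global minimum at a linear rate? How wide must it be?*

We answer both questions for every $G$ of full row rank and almost all labels. With depth $H$, input dimension $m_x$ and output dimension $m_y$, training converges linearly to $L^\star$ from almost every initialization if and only if the widths satisfy

$$m_l\ \ge\ \bar m_l:=\min\{m_x,\ (H-l+1)m_y\},\qquad l=1,\dots,H. \tag{W}$$

We assume nothing about the trajectory, or about the scale or balance of the initial weights. For seven outputs and four layers, widths $28,21,14,7$ suffice in every input dimension. We also treat narrower networks and the regime of few labels, and we give explicit rates.

These results come from the loss landscape. Deep linear networks have saddles with no direction of negative curvature (Kawaguchi, 2016). We show that, for generic labels, skip connections remove all such saddles.

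Section 2 sets up the problem, Section 3 gives the convergence results, and Section 4 compares networks with and without skip connections. Complete proofs are in Appendix A.

## 2. Preliminaries

### 2.1 Notation and Background

A graph on $n$ nodes has features $X\in\mathbb R^{m_x\times n}$ and an aggregation matrix $S\in\mathbb R^{n\times n}$, such as a normalized adjacency matrix. A set $\mathcal I$ of $\bar n$ nodes has labels $Y\in\mathbb R^{m_y\times\bar n}$. We write $M_{*\mathcal I}$ for the columns of $M$ indexed by $\mathcal I$, and $[M;M']$ for vertical stacking. Set

$$G=[X;XS;\dots;XS^H]_{*\mathcal I}\in\mathbb R^{d\times\bar n},\qquad d=(H+1)m_x .$$

The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\|\cdot\|_2$ is spectral. For an $a\times b$ matrix, $\sigma_{\min}$ is the $\min(a,b)$-th singular value. "Almost every" and $\operatorname{vol}$ refer to Lebesgue measure.

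### 2.2 Problem Setup

**Definition 1** (Multiscale linear GNN). Let $H\ge1$ and $m_0=m_x$. The parameter $\theta\in\mathbb R^p$ consists of $B_l\in\mathbb R^{m_l\times m_{l-1}}$ for $1\le l\le H$ and $W_l\in\mathbb R^{m_y\times m_l}$ for $0\le l\le H$. Put $P_0=I$, $P_l=B_l\cdots B_1$ and $Z_l=W_lP_l$. The output is $\sum_{l=0}^H Z_lXS^l$, and the loss is

$$L(\theta)=\|F(\theta)G-Y\|^2,\qquad F(\theta)=Z=[Z_0,\dots,Z_H]\in\mathbb R^{m_y\times d}.$$

Let $L^\star=\min_Z\|ZG-Y\|^2$, the minimum over all matrices. Any $\theta$ with loss $L^\star$ is a global minimum. Let $L^\star_{0:h}$ be the minimum over matrices supported on blocks $0,\dots,h$. For any matrix with these blocks, write $Z_{\ge l}=[Z_l;\dots;Z_H]$.

For $\eta>0$, training means gradient descent $\theta_{t+\eta}=\theta_t-\eta\nabla L(\theta_t)$ at times $t\in\eta\mathbb N_0$. For $\eta=0$, it means the flow $\dot\theta_t=-\nabla L(\theta_t)$.

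**Definition 2** (Critical points). A critical point is a *strict saddle* if its Hessian has a negative eigenvalue. A local minimum $q$ is a *Polyak–Łojasiewicz (PL) minimum* if $\|\nabla L\|^2\ge\mu(L-L(q))$ near $q$ for some $\mu>0$.

**Definition 3** (Linear convergence). Training *converges linearly* if every compact set $K$ of initializations admits $\eta_0,C,c>0$ with the following property. For each $\eta\in[0,\eta_0]$ there is a measurable delay $\tau:K\to[0,\infty]$ with

$$\operatorname{vol}\{\theta_0\in K:\tau>T\}\le Ce^{-cT}\qquad(T\ge0).$$

Whenever $\tau<\infty$, the trajectory tends to a local minimum $\theta_\infty$, and

$$\|\theta_T-\theta_\infty\|+L(\theta_T)-L(\theta_\infty)\le Ce^{-c(T-\tau)}\qquad(T\ge\tau).$$

In particular, $\tau$ is finite almost everywhere.

## 3. Convergence Analysis

The graph condition $\sigma_{\min}(G)>0$ in (1) means full row rank when $\bar n\ge d$, and full column rank when $\bar n<d$. We consider both regimes.

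### 3.1 Global Convergence

**Theorem 1.** *The following hold at every depth $H\ge1$.*

*(i) (Many labels). Let $G$ have full row rank. For almost every $Y$, if (W) holds, then training converges linearly with $L(\theta_\infty)=L^\star$. If (W) fails, then $\inf L>L^\star$ for almost every $Y$.*

*(ii) (Arbitrary widths). Let $G$ have full row rank. For almost every $Y$, training converges linearly at any widths. If $m_1,\dots,m_h\ge m_x$, then $L(\theta_\infty)\le L^\star_{0:h}$.*

*(iii) (Few labels). Let $\bar n<d$ and assume (W). For almost every $(G,Y)$, if $m_y=1$, then training converges linearly with $L(\theta_\infty)=0$. If $m_y>1$, the same holds with Definition 3 restricted to the trajectories that remain in $K$.*

*Proof (Sketch).* By Theorem 2 below, all saddles are strict. A conservation law confines the trajectories, and the Łojasiewicz inequality bounds their length. A slow trajectory must therefore linger near a single saddle, and this happens only on an exponentially small set. See Appendix A.2. ∎

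Suppose that $\theta_0$ has a bounded, compactly supported density, as in the usual uniform initializations. In case (i) under (W), splitting on the event $\tau>T/2$ gives

$$\mathbb E\,[L(\theta_T)-L^\star]\le C'e^{-cT/2}. \tag{2}$$

For the flow, almost sure linear convergence holds under any initialization with a density, including Gaussian ones.

Xu et al. also bound the limiting loss by the optimum of a single scale $h$, under a trajectory condition that requires $m_1,\dots,m_h\ge m_x$. Part (ii) needs only these widths, and gives the joint optimum of scales $0,\dots,h$.

**Graph conditions.** Suppose that $\mathcal I=[n]$ and that $S$ is symmetric with at least $d$ distinct eigenvalues. Split $d$ corresponding eigenvectors into $m_x$ groups of size $H+1$, and take the group sums as the rows of $X$. Vandermonde determinants show that $G$ has full row rank. The same then holds for almost every $X$, so (i) and (ii) apply.

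For (iii), suppose that $[(S^0)_{*\mathcal I},\dots,(S^H)_{*\mathcal I}]$ has full column rank. Then $X\mapsto G$ is a linear surjection, so the conclusion holds on this fixed graph for almost every $(X,Y)$.

**Non-generic data.** In case (i), arbitrary labels can be replaced by $Y+N$, where $N$ is noise with a density. Under (W), the limiting loss on the original labels is then at most $L^\star+\|N\|^2$.

For arbitrary $G$ and $Y$, one can instead add the penalty $\epsilon^2\|Z-N\|^2$ with a random center $N$. This replaces $(G,Y)$ by $([G,\epsilon I],[Y,\epsilon N])$. Our proofs use no graph structure in $G$, and (i) excludes only a null set of values of $YG^\top$, which becomes $YG^\top+\epsilon^2N$. Under (W), training thus converges linearly to a point with $L\le L^\star+\epsilon^2\|YG^+-N\|^2$, where $G^+$ is the pseudoinverse.

### 3.2 The Loss Landscape

**Theorem 2.** *In each case below, every critical point is a strict saddle or a PL minimum.*

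*(i) $G$ has full row rank, the widths are arbitrary, and $YG^\top$ lies outside a null set depending on $G$. Under (W), every local minimum has value $L^\star$. If $m_1,\dots,m_h\ge m_x$, every local minimum has value at most $L^\star_{0:h}$.*

*(ii) $\bar n<d$, (W) holds, and $(G,Y)$ lies outside a null set. Every local minimum has value $0$.*

*Proof (Sketch).* The skip connection lets us switch on an unused direction in any layer by changing just two weight matrices. The Hessian detects this change. A critical point with no negative curvature therefore satisfies an extra linear equation at each layer with unused capacity. A dimension count shows that generic data admit no such point. See Appendix A.1. ∎

The null set cannot be omitted from Theorem 2. If $H\ge2$ and only the last block of $YG^\top$ is nonzero, then the origin is a saddle with positive semidefinite Hessian.

### 3.3 Explicit Rates

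Let $U_l=[W_l;B_{l+1}]$, with $U_H=W_H$, be the weights leaving layer $l$. The loss depends on $(B_l,U_l)$ only through $U_lB_l$. The singular margin of Xu et al. asks for $\sigma_{\min}(P_l)\ge\gamma>0$ on a whole sublevel set of $L$. This is impossible, since $(B_l,U_l)\mapsto(\epsilon B_l,U_l/\epsilon)$ preserves the loss and scales $P_l$ by $\epsilon$.

We use instead the *imbalances*, which the flow conserves:

$$D_l=B_lB_l^\top-U_l^\top U_l,\qquad \delta(\theta)=\sum_{l=1}^H\|D_l\|_2 .$$

Let $\sigma$ be the least nonzero singular value of $G\neq0$. Let $k_*$ be the least $k\in\{1,\dots,H+1\}$ with $(H-k+1)m_y\le m_x$.

**Theorem 3.** *In each case below, gradient flow satisfies*

$$L(\theta_T)-L^\star\le(L(\theta_0)-L^\star)\,e^{-4\lambda\sigma^2(T-T_0)}\qquad(T\ge T_0).$$

*(i) (Any initialization). Let $G$ have full row rank, let $Z^\star=YG^+$, and suppose $s=\min_{l\ge1}\sigma_{\min}(Z^\star_{\ge l})>0$. Take $T_0$ to be the first time at which $L-L^\star\le\sigma^2s^2/4$. With $\kappa=1+2\delta(\theta_0)+2\|Z^\star_{\ge1}\|_2$, take*

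$$\lambda=\min\Big\{1,\frac{s^2}{4\kappa}\Big\}\ \text{ if }Hm_y\le m_x,\qquad \lambda=\min\Big\{1,\frac{s^4}{16\kappa^{H+2}}\Big\}\ \text{ otherwise.}$$

*(ii) (Any data). Let $m_l=\bar m_l$ for all $l$. Suppose that initially $D_l\succeq I$ for $l<k_*$ and $D_l\preceq-I$ for $l\ge k_*$. Take $\lambda=1$ and $T_0=0$. These initializations form a set with nonempty interior.*

The proof is in Appendix A.3. In (i), $\lambda$ can be computed before training. For almost every $Y$ we have $s>0$, and under (W) the time $T_0$ has an exponential tail by (2) and Markov's inequality. Part (ii) adapts the sign condition of Min, Vidal and Mallada (2023) to skip connections.

## 4. Implicit Acceleration

Xu et al. compare architectures through upper bounds on the loss and through its instantaneous decrease. We obtain a separation over the whole run. Consider the network without skip connections, with $p'$ parameters and loss

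$$L_{\rm plain}=\|W_HB_H\cdots B_1X(S^H)_{*\mathcal I}-Y\|^2 .$$

**Theorem 4.** *Let $H\ge2$ and $Y(X(S^H)_{*\mathcal I})^\top\ne0$. Suppose that the initialization has a density bounded below by a positive constant near the origin. At any positive widths, there is $c>0$ such that gradient flow satisfies*

$$\mathbb E\,[L_{\rm plain}(\theta_T)-\inf L_{\rm plain}]\ge c\,T^{-p'/(H-1)}\qquad(T\ge1).$$

The proof is in Appendix A.4. Take $G$ of full row rank, generic labels, widths satisfying (W), and a uniform initialization on a box centered at zero. Then (2) and Theorem 4 both apply. Skip connections thus turn at best polynomial decay into exponential decay. This separation concerns the expected loss and need not describe a typical run.

## 5. Related Work

**Optimization of GNNs.** The closest result is (1), due to Xu et al. (2021). Awasthi et al. (2021) study labels generated by a teacher GNN. Patel et al. (2025) prove exponential convergence for linear GNNs without skip connections, allowing rank-deficient features. They start from a zero first layer and full-rank later layers, one of them large. We know of no earlier guarantee for multiscale GNNs from almost every initialization, or at the widths (W).

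**Linear networks.** Linear rates are known under a deficiency margin (Arora et al., 2019), at large width (Du and Hu, 2019), and under conditions on the imbalances (Min et al., 2023). Al Mamun et al. (2026) show that the imbalance bound is sharp. Zhang and Peyré (2026) treat two layers under a conserved spectral gap, and deep ResNets under an additional bound along the trajectory. For arbitrary initializations, Bah et al. (2022) and Nguegnang et al. (2024) prove convergence to critical points. We follow them in deriving boundedness from the conservation law of Du, Hu and Lee (2018). Achour et al. (2024) classify the non-strict saddles that occur without skip connections.

**Landscapes and saddle avoidance.** Orhan and Pitkow (2018) argue that skip connections remove singularities, and Kawaguchi et al. (2019) bound the values of local minima in their presence. Excluding bad critical points for generic data by counting dimensions is an idea used by Boumal et al. (2016) and Kohn et al. (2024). The passage between parameter space and rank strata follows Trager et al. (2020). Almost sure avoidance of strict saddles is due to Lee et al. (2016). Our tail bound combines a two-trajectory comparison, like that of Jin et al. (2017), with a uniform length bound, like that of Josz (2023).

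## 6. Conclusion

For graph features of full row rank and generic labels, multiscale linear GNNs train to a global minimum at a linear rate as soon as they are wide enough to represent the least-squares optimum. Two limitations remain. The constants in Theorem 1 are not explicit and may be poor in high dimension. With few labels and several outputs, we have not proved that almost every trajectory is bounded.

## References

- Achour, Malgouyres, Gerchinovitz. The loss landscape of deep linear neural networks: a second-order analysis. *JMLR*, 2024.
- Al Mamun, Prapti, Ameen. What layer imbalances guarantee in deep linear networks. arXiv:2612.47420, 2026.
- Arora, Cohen, Golowich, Hu. A convergence analysis of gradient descent for deep linear neural networks. *ICLR*, 2019.
- Awasthi, Das, Gollapudi. A convergence analysis of gradient descent on graph neural networks. *NeurIPS*, 2021.
- Bah, Rauhut, Terstiege, Westdickenberg. Learning deep linear neural networks: Riemannian gradient flows and convergence to global minimizers. *Inf. Inference*, 2022.
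- Bochnak, Coste, Roy. *Real Algebraic Geometry*. Springer, 1998.
- Boumal, Voroninski, Bandeira. The non-convex Burer–Monteiro approach works on smooth semidefinite programs. *NeurIPS*, 2016.
- Du, Hu. Width provably matters in optimization for deep linear neural networks. *ICML*, 2019.
- Du, Hu, Lee. Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. *NeurIPS*, 2018.
- Guillemin, Pollack. *Differential Topology*. Prentice-Hall, 1974.
- Jin, Ge, Netrapalli, Kakade, Jordan. How to escape saddle points efficiently. *ICML*, 2017.
- Josz. Global convergence of the gradient method for functions definable in o-minimal structures. *Math. Program.*, 2023.
- Kawaguchi. Deep learning without poor local minima. *NeurIPS*, 2016.
- Kawaguchi, Huang, Kaelbling. Every local minimum value is the global minimum value of induced model in non-convex machine learning. arXiv:1904.03673, 2019.
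- Kohn, Montúfar, Shahverdi, Trager. Function space and critical points of linear convolutional networks. *SIAM J. Appl. Algebra Geom.*, 2024.
- Lee, Simchowitz, Jordan, Recht. Gradient descent only converges to minimizers. *COLT*, 2016.
- Łojasiewicz. *Ensembles semi-analytiques*. IHÉS, 1965.
- Min, Vidal, Mallada. On the convergence of gradient flow on multi-layer linear models. *ICML*, 2023.
- Nguegnang, Rauhut, Terstiege. Convergence of gradient descent for learning linear neural networks. *Adv. Contin. Discrete Models*, 2024.
- Orhan, Pitkow. Skip connections eliminate singularities. *ICLR*, 2018.
- Patel, Savostianov, Schaub. Convergence of gradient based training for linear graph neural networks. arXiv:2501.14440, 2025.
- Trager, Kohn, Bruna. Pure and spurious critical points: a geometric study of linear networks. *ICLR*, 2020.
- Xu, Li, Tian, Sonobe, Kawarabayashi, Jegelka. Representation learning on graphs with jumping knowledge networks. *ICML*, 2018.
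- Xu, Zhang, Jegelka, Kawaguchi. Optimization of graph neural networks: implicit acceleration by skip connections and more depth. *ICML*, 2021.
- Zhang, Peyré. Global exponential convergence of two-layer linear network training. arXiv:2610.09356, 2026.

## A. Proofs

We prove Theorem 2 first, and then Theorems 1, 3 and 4. Besides Sard's theorem, we use the following standard facts.

- A semialgebraic map does not raise dimension. The dimension of its domain is at most that of its image plus the largest dimension of a fiber. A polynomial has finitely many critical values (Bochnak et al., 1998).
- If $\phi$ is smooth on a submanifold of Euclidean space, then $\phi+\langle a,\cdot\rangle$ is Morse on it for almost every $a$. That is, all its critical points are nondegenerate (Guillemin and Pollack, 1974, §1.7).
- Near any point $q$, a polynomial $L$ satisfies $|L-L(q)|^\alpha\le C\|\nabla L\|$ for some $C$ and some $\alpha\in[1/2,1)$ (Łojasiewicz, 1965).

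### A.1 Proof of Theorem 2

#### A.1.1 First- and second-order conditions

Define $O_H=W_H$ and $O_l=\operatorname{diag}(I_{m_y},O_{l+1})U_l$, so that $Z_{\ge l}=O_lP_l$. For a fixed $R=[R_0,\dots,R_H]\in\mathbb R^{m_y\times d}$, the gradient $g$ of $\langle R,F(\theta)\rangle$ has blocks

$$g_{W_l}=R_lP_l^\top,\qquad g_{B_l}=O_l^\top R_{\ge l}P_{l-1}^\top . \tag{3}$$

Consequently, for $1\le k\le l\le H$,

$$R_0=g_{W_0},\qquad R_kZ_l^\top=g_{W_k}(W_lB_l\cdots B_{k+1})^\top,\qquad \sum_{j=1}^HZ_j^\top R_j=B_1^\top g_{B_1}. \tag{4}$$

Call a pair $(Z,R)$ *normal* if all left-hand sides in (4) vanish. With $E=ZG-Y$ and $R=EG^\top$ we have $\nabla L=2g$. Every critical point therefore gives a normal pair.

The *profile* of $Z$ is the sequence $r_l=\operatorname{rank}Z_{\ge l}$ for $1\le l\le H$, extended by $r_0=m_x$ and $r_{H+1}=0$. It satisfies $r_k\le\min\{r_{k-1},r_{k+1}+m_y\}$, and we call layer $k$ *saturated* if equality holds. If $Z=F(\theta)$, then also $r_k\le m_k$. A generic $Z$ has profile $\bar m$.

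**Lemma 1.** *At a critical point with positive semidefinite Hessian, $r_k<m_k$ implies $R_kP_{k-1}^\top=0$, where $R=EG^\top$.*

*Proof.* Since $\operatorname{rank}(O_kP_k)<m_k$, some unit vector $u$ has $u^\top P_k=0$ or $O_ku=0$. For vectors $a,b$ and scalars $x,y$, add $x\,au^\top$ to $W_k$ and $y\,ub^\top$ to $B_k$. Then $Z$ changes by $xZ^{(1)}+yZ^{(2)}+xyZ^{(3)}$. By the choice of $u$, one of $Z^{(1)},Z^{(2)}$ is zero. The matrix $Z^{(3)}$ equals $ab^\top P_{k-1}$ in block $k$ and is zero elsewhere. The quadratic part of the loss is

$$\|(xZ^{(1)}+yZ^{(2)})G\|^2+2xy\,a^\top R_kP_{k-1}^\top b .$$

The first term involves at most one of $x,y$, so nonnegativity forces the second term to vanish. This holds for all $a,b$. ∎

#### A.1.2 Rank profiles

Call a normal pair *flat at $k$* if $R_kZ_{k-1}^\top=0$ for $k\ge2$, or if $R_1=0$ for $k=1$. The conclusion of Lemma 1 implies flatness at $k$. Let $\mathcal D_{m_y}$ be the semialgebraic set of normal pairs that are flat at some unsaturated layer.

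**Lemma 2.** *The matrices with a given profile $r$ form a submanifold $\mathcal M_r$. Its normal bundle consists of the normal pairs with $Z\in\mathcal M_r$. Moreover, $\dim\mathcal D_{m_y}<m_yd$.*

*Proof.* Consider the group of transformations $Z_0\mapsto Z_0+N$, $Z_{\ge1}\mapsto AZ_{\ge1}Q$. Here $Q$ is invertible, and $A$ is invertible and block upper triangular with $m_y\times m_y$ blocks. These transformations preserve the profile.

They also act transitively on $\mathcal M_r$. Working from $l=H$ down to $1$, choose $A$ so that the first $r_l-r_{l+1}$ rows of $Z_l$ are independent modulo the rows of $Z_{\ge l+1}$, and its other rows are zero. The nonzero rows of $Z_{\ge1}$ are now independent, and $Q$ can send them to standard basis vectors.

Thus $\mathcal M_r$ is a semialgebraic orbit. It has a smooth point, so by homogeneity it is an embedded submanifold. Its tangent vectors are $(N,\ A'Z_{\ge1}+Z_{\ge1}Q')$, with $N,Q'$ arbitrary and $A'$ block upper triangular. Orthogonality to all of them is exactly normality.

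Each normal bundle has dimension $m_yd$, there are finitely many profiles, and flatness is linear in $R$. It therefore suffices to find, for each $Z$ and each unsaturated $k$, a normal vector that is not flat at $k$.

Since $r_k<r_{k+1}+m_y$, there are vectors $a_k\ne0,a_{k+1},\dots,a_H$ with $\sum_{l\ge k}Z_l^\top a_l=0$. Since $r_k<r_{k-1}$, there is $v\ne0$ with $Z_{\ge k}v=0$, and with $Z_{k-1}v\ne0$ if $k\ge2$. Set $R_l=a_lv^\top$ for $l\ge k$, and $R_l=0$ for $l<k$. Then $R_jZ_l^\top=a_j(Z_lv)^\top=0$ for $l\ge j\ge k$, and $\sum_lZ_l^\top R_l=0$. So the pair is normal. It is not flat at $k$, because $a_k(Z_{k-1}v)^\top\ne0$ if $k\ge2$, and $a_1v^\top\ne0$ if $k=1$. ∎

**Lemma 3.** *Allow $m_k=\infty$. Suppose that a profile $r$ satisfies*

$$r_k=\min\{m_k,\ r_{k-1},\ r_{k+1}+m_y\}\qquad(1\le k\le H). \tag{5}$$

*Then every profile $r'$ with $r'_k\le m_k$ for all $k$ satisfies $r'\le r$.*

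*Proof.* Otherwise let $k$ be the least index with $r_k<r'_k$. Then $r_k<r'_k\le r'_{k-1}\le r_{k-1}$.

Suppose that $r_j<r'_j$ and $r_j<r_{j-1}$ for some $j\le H$. Then $r_j<m_j$, so (5) gives $r_{j+1}=r_j-m_y$. Hence $r_{j+1}<r_j$ and $r_{j+1}<r'_j-m_y\le r'_{j+1}$. Induction from $j=k$ gives $r_{H+1}<r'_{H+1}$, but both are zero. ∎

#### A.1.3 Completing the proof of Theorem 2(i)

Write $\Phi(Z)=\|ZG-Y\|^2=\|ZG\|^2-2\langle YG^\top,Z\rangle+\|Y\|^2$. We exclude two null sets of values of $YG^\top$. The first is the image of $\mathcal D_{m_y}$ under $(Z,R)\mapsto ZGG^\top-R$. The second consists of the values for which $\Phi$ fails to be Morse on some $\mathcal M_r$.

Let $\theta$ be critical with positive semidefinite Hessian, and let $r$ be the profile of $Z=F(\theta)$. Since $YG^\top=ZGG^\top-R$, the pair $(Z,R)$ is not in $\mathcal D_{m_y}$. By Lemma 1, every layer with $r_k<m_k$ is flat, and hence saturated. So (5) holds, and by Lemma 3, $r$ is the largest profile in the image of $F$.

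Ranks are lower semicontinuous. Hence every point of that image near $Z$ lies in $\mathcal M_r$. By (4), any matrix orthogonal to the range of $dF_\theta$ is normal to $\mathcal M_r$. So $F$ is a submersion into $\mathcal M_r$ near $\theta$, and in suitable local coordinates $L(x,y)=\Phi|_{\mathcal M_r}(x)$. The Hessian of $\Phi|_{\mathcal M_r}$ at its critical point $Z$ is positive semidefinite and nondegenerate, so it is positive definite. Therefore $\theta$ is a PL minimum.

Under (W), Lemma 3 gives $r=\bar m$. Then $\mathcal M_r$ is open, so $R=0$ and $L(\theta)=L^\star$.

Now suppose that $m_1,\dots,m_h\ge m_x$. Replacing $Z_0,\dots,Z_h$ by arbitrary blocks $Z'_0,\dots,Z'_h$ stays in the image of $F$. Indeed, for $l\le h$ take $\tilde P_l=[I;0]$, $\tilde B_l=\tilde P_l\tilde P_{l-1}^\top$ and $\tilde W_l=Z'_l\tilde P_l^\top$. If $h<H$, take $\tilde B_{h+1}=P_{h+1}\tilde P_h^\top$ and keep the remaining weights.

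Small changes of these blocks thus stay in $\mathcal M_r$, so $R_0=\dots=R_h=0$. Normality also gives $\langle R,Z\rangle=0$. For any $Z'$ supported on blocks $0,\dots,h$, convexity now yields $\Phi(Z')\ge\Phi(Z)+2\langle R,Z'-Z\rangle=\Phi(Z)$. Hence $L(\theta)\le L^\star_{0:h}$. ∎

#### A.1.4 Completing the proof of Theorem 2(ii)

We may assume that $G$ has full column rank. Let $\theta$ be critical with positive semidefinite Hessian.

We first show that $R_kP_{k-1}^\top=0$ for every $k$. If $r_k<m_k$, this is Lemma 1. Otherwise $r_k=m_k=\bar m_k$ by (W). Then $P_k$ or $O_k$ is square and invertible, and the claim follows from (3).

Suppose that $E$ has rank $\rho\ge1$. After one of finitely many permutations of the outputs, $E=AE'$, where $A=[I_\rho;A_2]$ and $E'\in\mathbb R^{\rho\times\bar n}$ has rank $\rho$. Put $Z'=A^\top Z$ and $R'=E'G^\top\ne0$. Since $R=AR'$ and $A$ is injective, $(Z',R')$ is a normal pair for $\rho$ outputs, and it is flat at every layer.

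If every layer of $Z'$ were saturated, Lemma 3 with infinite widths would put $Z'$ in the open stratum. This would force $R'=0$. Hence $(Z',R')\in\mathcal D_\rho$. Also, $\hat Y=ZG$ satisfies $E\hat Y^\top=\sum_lR_lZ_l^\top=0$, so $E'\hat Y^\top=0$.

We bound the dimension of the set of all such configurations by choosing their parts in order.

| Choice | Dimension at most |
|---|---|
| $(Z',R')\in\mathcal D_\rho$ | $\rho d-1$ |
| $A_2$ | $\rho(m_y-\rho)$ |
| $E'$ of rank $\rho$ | $\rho\bar n$ |
| $G$ with $E'G^\top=R'$ | $d(\bar n-\rho)$ |
| $\hat Y$ with $E'\hat Y^\top=0$ and $A^\top\hat Y=Z'G$ | $(m_y-\rho)(\bar n-\rho)$ |

In the last line, the final $m_y-\rho$ rows of $\hat Y$ lie in $\ker E'$ and determine the other rows. The total is $(d+m_y)\bar n-1$. Since $Y=\hat Y-AE'$, the pairs $(G,Y)$ that arise form a null set. Outside it, $E=0$.

Finally, by the theorems of Sard and Fubini, $Y$ is a regular value of $\theta\mapsto F(\theta)G$ for almost every $(G,Y)$. The Jacobian is then surjective near each zero of $L$. This gives $\|\nabla L\|^2\ge\mu L$ locally. ∎

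### A.2 Proof of Theorem 1

We write the estimates for $\eta>0$, with $x^+=x-\eta\nabla L(x)$. For the flow, the same computations apply with derivatives in place of difference quotients and integrals in place of sums. The flow exists for all time, because $\|\theta_t-\theta_0\|^2\le tL(\theta_0)$.

#### A.2.1 Descent and conservation

Given a closed ball $\mathcal K$, let $\beta\ge1$ bound $\|\nabla L\|$ and $\|\nabla^2L\|_2$ within distance $2$ of $\mathcal K$. Assume that $\eta\le1/(2\beta)$. For $x$ within distance $1$ of $\mathcal K$, Taylor's theorem gives

$$\tfrac\eta2\|\nabla L(x)\|^2\le L(x)-L(x^+)\le2\eta\|\nabla L(x)\|^2. \tag{6}$$

Let $f$ differ from $L$ by a constant. If $f(x^+)\ge0$ and $\|\nabla L(x)\|^2\ge\mu f(x)$, then (6) implies

$$f(x^+)\le(1-\tfrac{\eta\mu}2)f(x),\qquad \|x^+-x\|\le\tfrac4{\sqrt\mu}\Big(\sqrt{f(x)}-\sqrt{f(x^+)}\Big). \tag{7}$$

Since $L$ depends on $(B_l,U_l)$ through $U_lB_l$, we have $(\nabla_{B_l}L)B_l^\top=U_l^\top\nabla_{U_l}L$. So the flow conserves $D_l$, and a gradient step gives $D_l(x^+)=D_l(x)+\eta^2D_l(\nabla L(x))$. Using (6),

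$$\delta(x^+)-\delta(x)\le2\eta^2\|\nabla L(x)\|^2\le4\eta\,(L(x)-L(x^+)). \tag{8}$$

**Lemma 4.** *Let $z=\|Z_{\ge1}\|_2$ and $\delta=\delta(\theta)$.*

*(a) For $1\le l\le H$, both $\|B_l\|_2^2$ and $\|U_l\|_2^2$ are at most $1+2\delta+z$.*

*(b) If $m_y=1$ and $1\le k\le l\le H$, then $\|W_lB_l\cdots B_{k+1}\|\le\max\{(1+\delta)^{H/2},\|Z_l\|\}$.*

*Proof.* (a) Let $x_0$ be a unit top right singular vector of $B_1$. Put $x_l=P_lx_0$, $x_{H+1}=0$ and $t_l=\|x_l\|^2/\|x_{l-1}\|^2$. Cauchy–Schwarz applied to $\|x_l\|^2=\langle B_l^\top x_l,x_{l-1}\rangle$ gives $\|B_l^\top x_l\|^2\ge t_l\|x_l\|^2$. Hence

$$\|Z_lx_0\|^2+\|x_{l+1}\|^2=\|U_lx_l\|^2\ge(t_l-\|D_l\|_2)\|x_l\|^2 .$$

Suppose that $t_1>1+\delta+z$. If $t_1,\dots,t_l\ge1$, then $\|x_j\|^2\ge t_1$ for $1\le j\le l$. Dividing the inequalities by $\|x_j\|^2$ and summing gives $t_{l+1}\ge t_1-\delta-z^2/t_1>1$. By induction $t_{H+1}>1$, which is false.

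Thus $\|B_1\|_2^2\le1+\delta+z$. The remaining bounds follow from $\|B_{l+1}\|_2^2\le\|U_l\|_2^2\le\|B_l\|_2^2+\|D_l\|_2$.

(b) Put $v_{l+1}=1$, $v_l=W_l^\top$ and $v_{j-1}=B_j^\top v_j$, so that $v_0=Z_l^\top$. Let $u_j=\|v_j\|^2/\|v_{j+1}\|^2$. For $1\le j\le l$ we have $v_j=U_j^\top w$ for some $w$ with $\|w\|=\|v_{j+1}\|$. When $v_j\ne0$, Cauchy–Schwarz gives $\|U_jv_j\|^2\ge u_j\|v_j\|^2$, and therefore $u_{j-1}\ge u_j-\|D_j\|_2$.

If $\|v_k\|^2=u_k\cdots u_l>(1+\delta)^H$, then $u_j>1+\delta$ for some $j\ge k$. It follows that $u_i\ge1$ for all $i\le j$, so $\|v_0\|\ge\|v_k\|$. ∎

#### A.2.2 Bounded trajectories

**Lemma 5.** *Suppose that $G$ has full row rank, or that $m_y=1$, $\bar n<d$ and $G$ lies outside a null set. For each compact $K$ there are $\eta_0>0$ and a closed ball that contains every trajectory from $K$ with $\eta\le\eta_0$.*

*Proof.* Let $b=1+\max_K(L+\delta)$ and $\mathcal S=\{L\le b,\ \delta\le b\}$. We claim that for some $\varrho,\mu>0$,

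$$\|\nabla L(\theta)\|^2\ge\mu L(\theta)\quad\text{for all }\theta\in\mathcal S\text{ with }\|\theta\|\ge\varrho. \tag{9}$$

If $G$ has full row rank, then $Z$ is bounded on $\mathcal S$. By Lemma 4(a) and $W_0=Z_0$, the set $\mathcal S$ is bounded, so (9) is vacuous for large $\varrho$.

In the second case we may assume that $G$ has full column rank. If (9) fails, some sequence in $\mathcal S$ has $\|\theta\|\to\infty$, $E\ne0$ and $\|\nabla L\|/\|E\|\to0$. By Lemma 4(a), $\|Z\|\to\infty$. Pass to limits $\bar Z$ of $Z/\|Z\|$ and $\bar E$ of $E/\|E\|$. Since $ZG$ is bounded, $\bar ZG=0$.

Divide the first identity in (4) by $\|E\|$, and the others by $\|E\|\|Z\|$. By Lemma 4, all right-hand sides tend to zero. So $(\bar Z,\bar EG^\top)$ is a normal pair with both entries nonzero.

This can happen only for a null set of $G$. Normal pairs form a set of dimension $d$, which is invariant under separate scalings of the two entries. Those with $\|Z\|=\|R\|=1$ thus form a set of dimension at most $d-2$. The choice of $E\neq0$ adds $\bar n$. The constraints $EG^\top=R$ and $ZG=0$ leave at most $(d-1)(\bar n-1)$ dimensions for $G$. The total is $d\bar n-1$. Excluding this null set proves (9).

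Enlarge $\varrho$ so that $\|\theta\|<\varrho$ on $K$. Let $\mathcal K$ be the ball about zero of radius $\varrho+1+4\sqrt{b/\mu}$, and take $\eta_0=\min\{1/(2\beta),1/(4b)\}$. Suppose that the iterates so far lie in $\mathcal K\cap\mathcal S$. By (6) and (8), the next one lies in $\mathcal S$. The step from the last iterate of norm below $\varrho$ has length at most $1$. By (7) and (9), all later steps have total length at most $4\sqrt{b/\mu}$. So the next iterate also lies in $\mathcal K$. ∎

#### A.2.3 Passing the saddles

**Lemma 6.** *Let $L$ be a polynomial whose critical points are all strict saddles or PL minima, and let $\mathcal K$ be a closed ball. Then the conclusions of Definition 3 hold on the set $\Omega$ of initial points whose trajectories stay in $\mathcal K$. The constants are independent of $\eta\le1/(2\beta)$.*

*Proof.* **Step 1: uniform length.** Let $V$ be the finite set consisting of $0$ and the critical values of $L$. The Łojasiewicz inequality and compactness give $\operatorname{dist}(L,V)^\alpha\le C\|\nabla L\|$ on $\mathcal K$, for some $\alpha\in[1/2,1)$. For $x\in\mathcal K$ and $u\in[L(x^+),L(x)]$, the upper bound in (6) yields

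$$\operatorname{dist}(u,V)^\alpha\le\operatorname{dist}(L(x),V)^\alpha+\|\nabla L(x)\|^{2\alpha}\le C'\|\nabla L(x)\| .$$

The lower bound in (6) then gives

$$\|x^+-x\|\le2C'\int_{L(x^+)}^{L(x)}\operatorname{dist}(u,V)^{-\alpha}\,du .$$

The integrand is integrable over $L(\mathcal K)$. So all trajectories from $\Omega$ have length at most a constant $\Lambda$.

**Step 2: local behavior.** For each $q\in\mathcal K$ we choose an open ball $\mathcal B_q$ about $q$, of radius at most $1$.

*PL minima.* Let $f=L-L(q)$, and choose $\epsilon\le1/2$ so that $0\le\mu f\le\|\nabla L\|^2$ within distance $2\epsilon$ of $q$. Choose $\mathcal B_q$ so that $\|x-q\|+4\sqrt{f(x)/\mu}\le\epsilon$ on it. A step from within distance $\epsilon$ of $q$ ends within distance $2\epsilon$, so (7) applies to it. By induction, a trajectory that enters $\mathcal B_q$ stays within distance $\epsilon$ of $q$. Along it, $f$ decays at least as fast as $e^{-\mu t/2}$, and the remaining length is at most $4\sqrt{f/\mu}$. The limit has $f=0$ and is a local minimum. Call such a ball a *trap*.

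For all other $q$, we arrange that

$$\operatorname{vol}\{x:\text{the trajectory of }x\text{ stays in }\mathcal B_q\text{ up to time }t\}\le C_1e^{-c_1t}. \tag{10}$$

*Noncritical points.* Choose $\mathcal B_q$ so that $\|\nabla L\|$ is bounded away from zero on it. By (6), the time spent in it is bounded, which gives (10).

*Strict saddles.* Let $A=\nabla^2L(q)$. Let $\mathcal E$ be the sum of its negative eigenspaces, on which $A\preceq-\mu I$ for some $\mu>0$. Choose $\mathcal B_q$ so that $\|\nabla^2L-A\|_2\le\mu/8$ on it. For two trajectories in this ball, let $a$ and $b$ be the norms of the components of their difference in $\mathcal E$ and $\mathcal E^\perp$. Then

$$a^+\ge(1+\eta\mu)a-\tfrac{\eta\mu}8(a+b),\qquad b^+\le b+\tfrac{\eta\mu}8(a+b).$$

If $a\ge b$, it follows that $a^+-b^+\ge(1+\eta\mu/2)(a-b)$. So if initially $b=0$ and both trajectories stay up to time $t$, their initial distance is at most $2e^{-\mu t/4}$. This bounds the diameter of every slice of the set in (10) parallel to $\mathcal E$. Fubini's theorem gives (10).

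**Step 3: the tail.** Cover $\mathcal K$ by finitely many of these balls, with common constants $C_1,c_1$. Let $\ell>0$ be a Lebesgue number of the cover, and let $\tau$ be the first time spent in one of its traps. Step 2 gives the required convergence after time $\tau$.

Fix an integer $J>\Lambda/\ell$ and put $\gamma=2(2p\beta+c_1)/c_1$. For $0\le j\le J$, let $t_j$ be the last training time not exceeding $T\gamma^{-j}$. In one of the $J$ windows $[t_{j+1},t_j]$, the trajectory has length below $\ell$, so it stays in a single ball. If $\tau>T$, that ball is not a trap.

Distances between trajectories from $\Omega$ shrink by a factor of at most $e^{2\beta t}$ in time $t$. Taking preimages in $\Omega$ under the time-$t$ map thus multiplies volumes by at most $e^{2p\beta t}$. By (10),

$$\operatorname{vol}\{\theta_0\in\Omega:\tau>T\}\le C_2\sum_{j<J}e^{2p\beta t_{j+1}-c_1(t_j-t_{j+1})}\le C_2Je^{c_1\eta}\,e^{-c_1\gamma^{-J}T/2}.$$

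Since $\eta\le1/2$, this is the required bound. ∎

#### A.2.4 Completing the proof

If $G$ has full row rank, then $Y\mapsto YG^\top$ is a linear surjection, so Theorem 2(i) applies to almost every $Y$. Lemmas 5 and 6 then give the convergence claims in (i) and (ii). For (iii), combine Theorem 2(ii) with Lemma 6, and also with Lemma 5 when $m_y=1$.

It remains to show that (W) is necessary in (i). The map $Y\mapsto Z^\star=YG^+$ is a linear surjection, so $s=\min_{l\ge1}\sigma_{\min}(Z^\star_{\ge l})>0$ for almost every $Y$. If $m_l<\bar m_l$, then $Z_{\ge l}$ is rank deficient for every $\theta$. Hence $\|Z-Z^\star\|\ge s$, and $L-L^\star=\|(Z-Z^\star)G\|^2\ge\sigma^2s^2$. ∎

### A.3 Proof of Theorem 3

Write $k=k_*$, and let $\Pi$ be the orthogonal projection onto the row space of $G$. Then $\|R\|^2\ge\sigma^2\|E\Pi\|^2=\sigma^2(L-L^\star)$. Keeping only the blocks $W_0,\dots,W_{k-1},B_k$ in (3) gives

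$$-\tfrac{d}{dt}L=\|\nabla L\|^2\ge4\lambda(\theta)\,\sigma^2(L-L^\star),$$

where

$$\lambda(\theta)=\min\Big\{\min_{0\le l<k}\lambda_{\min}(P_l^\top P_l),\ \ \lambda_{\min}(O_kO_k^\top)\,\lambda_{\min}(P_{k-1}^\top P_{k-1})\Big\}.$$

The second entry is omitted if $k=H+1$. By Grönwall's inequality, it suffices to show that $\lambda(\theta_t)\ge\lambda$ for $t\ge T_0$.

(i) For $t\ge T_0$ we have $\|Z-Z^\star\|\le s/2$. So $\sigma_{\min}(Z_{\ge l})\ge s/2$ and $\|Z_{\ge1}\|_2\le2\|Z^\star_{\ge1}\|_2$. Conservation and Lemma 4(a) give $\|P_l\|_2^2\le\kappa^l$ and $\|O_l\|_2^2\le\kappa^{H-l+1}$.

The matrix $Z_{\ge l}=O_lP_l$ has full column rank for $1\le l<k$, and full row rank for $l=k\le H$. Hence

$$\lambda_{\min}(P_l^\top P_l)\ge\frac{s^2}{4\kappa^{H-l+1}}\quad(1\le l<k),\qquad \lambda_{\min}(O_kO_k^\top)\ge\frac{s^2}{4\kappa^k}.$$

If $Hm_y\le m_x$, then $k=1$, and $P_0=I$ gives the first value of $\lambda$. Otherwise the product in $\lambda(\theta)$ is at least $s^4/(16\kappa^{H+2})$. Since $s/2\le\kappa$, this number is at most $s^2/(4\kappa^H)$, which gives the second value.

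(ii) At these widths, $B_l$ is square for $l<k$ and $U_l$ is square for $l\ge k$. At all times, $B_lB_l^\top\succeq D_l\succeq I$ in the first range and $U_l^\top U_l\succeq-D_l\succeq I$ in the second. All singular values of $P_0,\dots,P_{k-1}$ and $O_k$ are therefore at least $1$, so $\lambda(\theta_t)\ge1$.

For an interior point of the set of initializations, take $B_l=\sqrt{2(k-l)}\,I$ and $W_l=0$ for $l<k$. If $k\le H$, take $B_k=0$, and $U_l=\sqrt{2(l-k+1)}\,I$ for $l\ge k$. Then $D_l=2I$ for $l<k$ and $D_l=-2I$ for $l\ge k$. ∎

### A.4 Proof of Theorem 4

Since $Y(X(S^H)_{*\mathcal I})^\top\ne0$, some rank-one predictor has smaller loss than the zero predictor. So on a small ball about the origin, the excess loss is at least a constant $c_0>0$. On this ball we also have $\|\nabla L_{\rm plain}\|\le C\|\theta\|^H$, because each block of the gradient contains $H$ weight factors.

For small $\epsilon$, a trajectory with $\|\theta_0\|\le\epsilon$ therefore keeps norm at most $2\epsilon$ until time $\epsilon^{1-H}/(2^HC)$. Take $\epsilon=c'T^{-1/(H-1)}$ with $c'$ small, so that this time exceeds $T$. The event $\|\theta_0\|\le\epsilon$ has probability at least a constant times $\epsilon^{p'}$. On this event, the excess loss at time $T$ is at least $c_0$. ∎
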